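# Conformal Calibration until the Verification Budget Runs Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial verification lowers the cost of conformal calibration, but that cost depends on the unknown scores. A sample size chosen in advance can therefore overrun a budget or leave it unspent. We ask whether calibration can simply continue until the budget runs out. We prove that, under exchangeability, the ordinary conformal threshold keeps its finite-sample coverage under every stopping rule that stops no later when scores increase. For independent scores, the training-conditional guarantee also survives unchanged. We use these results to design a verification procedure that respects a hard budget and raises the quantile index by at most one. Under a margin condition, it asymptotically matches the sample size that rank-layer calibration could afford in hindsight. When labeling costs need not increase with the score, the worst-case coverage loss has exact order $n_0^{-2/3}$, where $n_0$ is the initial sample size.

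## 1 INTRODUCTION

Split conformal prediction turns $n$ exchangeable calibration scores into a prediction set with coverage at least $1-\alpha$ (Vovk et al., 2005). The guarantee treats $n$ as fixed. When labels must be verified, what is fixed in practice is often the number of verifications.

Consider a ranked pool of passages for each question. A question's score is the rank of its first relevant passage, and learning it requires checking passages. Yu et al. (2026) recover the conformal threshold by *rank-layer calibration*, which advances all searches together and leaves the longest unfinished. Its cost is unknown until it terminates, and an interrupted run returns the whole pool. A natural remedy is to enlarge the sample for as long as verifications remain. The sample size then depends on the scores, and the usual rank argument no longer applies. Methods that allow arbitrary stopping are available, but they raise the quantile index by order $\sqrt n$ or more (Scharfstein and Kuchibhotla, 2026; Hultberg et al., 2026).

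Our starting point is that verification cost has a direction: larger scores exhaust the budget sooner. A pessimistic sample therefore stays small, while an optimistic one is diluted by further examples. We show that this protects coverage exactly. Write $\kappa_0$ for the test score and $q_n$ for the ordinary threshold from the first $n$ examples. For every stopping rule $N$ that stops no later when scores increase,

$$
\mathbb P\{\kappa_0\le q_N\}\ge1-\alpha .
$$

This holds for any exchangeable scores (Theorem 1). An analogous result holds for training-conditional coverage (Theorem 2).

We then develop *budgeted rank-layer calibration*, which enlarges the sample one example at a time and counts the interrupted example as a miss. It is valid at every hard budget (Theorem 3). Under a margin condition, its sample is asymptotically as large as the largest that rank-layer could have afforded. At high coverage, it is asymptotically at least half as large as any sample whose threshold could be certified by in-order queries with the verdicts known beforehand (Theorem 4).

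Finally, we determine what the direction of the cost contributes. For complete labeling with arbitrary costs, stopping at a budget loses at most $9n_0^{-2/3}$ in coverage. This order is attained, and no fixed increase of the quantile index removes it (Theorem 5).

## 2 PROBLEM SETUP

**Candidates and verification.** We use the model of Yu et al. (2026). Examples $1,\ldots,\bar n$ are available for calibration, and example $0$ is the test example. Example $i$ has a ranked pool of $K_i\le K$ candidates, where $K\ge1$ is a fixed bound. A query reveals, at unit cost, the verdict $z_{ib}\in\{0,1\}$ of its candidate at rank $b$. The score is

$$
\kappa_i=\min\{b:z_{ib}=1\},\qquad \min\varnothing=+\infty .
$$

Throughout, $\kappa_0,\ldots,\kappa_{\bar n}$ are exchangeable. This includes sampling without replacement from a fixed benchmark.

**The reference conformal predictor.** Fix $\alpha\in(0,1)$ and put

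$$
p=1-\alpha,\qquad k_n=\lceil p(n+1)\rceil .
$$

Let $q_n$ be the $k_n$th smallest of $\kappa_1,\ldots,\kappa_n$. An order statistic whose index exceeds the sample size equals $+\infty$. A threshold $\widehat q$ returns the first $\widehat q$ test candidates, and its *coverage* is $\mathbb P\{\kappa_0\le\widehat q\}$. If the test pool always contains an acceptable candidate, this is the probability of returning one. In general, coverage $1-\alpha$ bounds by $\alpha$ the probability of reporting a finite threshold and returning no acceptable candidate.

**Cost at a fixed sample size.** Rank-layer checks rank one in pools $1,\ldots,n$, then rank two in the pools still lacking a positive, and so on. If $q_n<\infty$, it stops at the $k_n$th positive, which has rank $q_n$. Write $T_n$ for its cost. Let $W_n$ be the least number of verdicts, forming a prefix of each pool, that determine $q_n$. Yu et al. (2026, Theorem 3) prove that

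$$
W_n\le T_n<2W_n\qquad\text{if } q_n<\infty\text{ and }k_n\ge n-k_n+1. \tag{1}
$$

Our task is to return a threshold with coverage $1-\alpha$, based on as many examples as possible, while using at most $B$ queries on every run.

## 3 MONOTONE STOPPING

We first identify a class of data-dependent sample sizes that require no correction. In this section, scores may take any values in $\mathbb R\cup\{+\infty\}$.

### 3.1 Marginal coverage

A sample size $N\in\{0,\ldots,\bar n\}$ is a *monotone stopping rule* if, for each $n<\bar n$,

$$
\mathbf 1\{N\le n\}=g_n(\kappa_1,\ldots,\kappa_n,\xi),
$$

where $g_n$ is measurable and nondecreasing in each score, and $\xi$ is independent of all scores. The functions $g_n$ need not be symmetric. Examples include stopping when total search length exceeds a budget, when the current threshold exceeds a prescribed depth, or when a given number of scores are infinite.

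**Theorem 1 (Coverage under monotone stopping).** *If the scores are exchangeable and $N$ is a monotone stopping rule, then*

$$
\mathbb P\{\kappa_0\le q_N\}\ge1-\alpha .
$$

**Sharpness.** The bound is attained by distinct scores and a fixed $N=n$ with $p(n+1)$ an integer. The direction of monotonicity matters. With independent uniform scores, stop at $n_0$ if $q_{n_0}<p$ and at $\bar n$ otherwise. As $\bar n\to\infty$, coverage tends to $\mathbb E\min\{q_{n_0},p\}$, which falls short of $p$ by order $n_0^{-1/2}$.

**An exchange inequality controls each added example.** Break ties by independent uniform variables, and let $R_n$ be the rank of the test score among $\kappa_0,\ldots,\kappa_n$. With $\rho(t)=\min\{1,\max\{0,t\}\}$, define

$$
H_n=\rho\bigl(p(n+1)-R_n+1\bigr).
$$

This is the acceptance probability of the smoothed conformal rule. Since $R_n$ is uniform and $H_n>0$ implies $R_n\le k_n$,

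$$
\mathbb E H_n=p,\qquad H_n\le\mathbf 1\{\kappa_0\le q_n\}. \tag{2}
$$

Every random sample size $N\le\bar n$ satisfies

$$
H_N=H_{\bar n}+\sum_{n=0}^{\bar n-1}(H_n-H_{n+1})\mathbf 1\{N\le n\}. \tag{3}
$$

The next result signs the expectation of each summand.

**Lemma 1 (Exchange inequality).** *Let $n<\bar n$, and let $g$ be bounded, measurable, and nondecreasing in each argument.*

*(a) If $g=g(\kappa_1,\ldots,\kappa_n)$, then $\mathbb E[(H_n-H_{n+1})g]\ge0$.*

*(b) If $g=g(\kappa_1,\ldots,\kappa_{n+1})$ is symmetric, then $\mathbb E[(H_n-H_{n+1})g]\le0$.*

Among the first $n+2$ scores, two lie outside the current sample: the test score and the next calibration score. Continuing reduces coverage only when this pair lies below a fixed pair of adjacent ranks. It increases coverage only when the pair lies above those ranks. A lower omitted pair leaves a higher sample, so a monotone rule is more likely to stop in the harmful case. Part (a) gives Theorem 1, and part (b) is used in Section 5. Appendices A.1 and A.2 contain the proofs.

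### 3.2 Training-conditional coverage

Suppose the scores are independent with common distribution function $F$, where $F(+\infty)=1$. For $\delta\in(0,1)$, define

$$
k_n^\delta=\min\bigl\{k\ge1:\mathbb P\{\operatorname{Binomial}(n,p)\ge k\}\le\delta\bigr\}.
$$

The $k_n^\delta$th smallest calibration score, denoted $q_n^\delta$, is the classical fixed-sample tolerance limit (Wilks, 1941; Vovk, 2012).

**Theorem 2 (Training-conditional coverage).** *For independent, identically distributed scores and every monotone stopping rule $N$,*

$$
\mathbb P\{F(q_N^\delta)\ge1-\alpha\}\ge1-\delta .
$$

Thus neither guarantee pays for the number of sample sizes examined.

## 4 BUDGETED VERIFICATION

To apply these theorems, we need a verification cost that is monotone in the scores. We also need an upper bound on the threshold of the first sample that cannot be afforded.

### 4.1 Budgeted rank-layer calibration

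Let $r_n$ be the $k_{n+1}$th smallest of $\kappa_1,\ldots,\kappa_n$. This is the value $q_{n+1}$ would take if the next example had no acceptable candidate. Its index exceeds $k_n$ by at most one, and

$$
r_n\ge\max\{q_n,q_{n+1}\}. \tag{4}
$$

Algorithm 1 computes $r_{n_0},r_{n_0+1},\ldots$ and reuses all earlier verdicts. Each pool is padded to length $K$ with unacceptable dummy candidates. Reading a dummy is charged to the budget, although it requires no verification. Padding leaves the scores unchanged and prevents short unsuccessful pools from being cheap.

> **Algorithm 1: Budgeted rank-layer calibration**
>
> **Require:** Padded pools, budget $B$, initial size $n_0\le\bar n$ with $k_{n_0+1}\le n_0$.
>
> 1. Set $\widehat q\leftarrow+\infty$.
> 2. For $n=n_0,\ldots,\bar n$, run stage $n$:
>    - For $b=1,\ldots,K$, visit pools $i=1,\ldots,n$ in order. Read $z_{ib}$ if pool $i$ has no positive below rank $b$.
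>    - Pay one unit for each verdict not read before. If a payment would exceed $B$, **return** $\widehat q$.
>    - At the stage's $k_{n+1}$th positive, set $\widehat q\leftarrow b$ and end the stage. If the scan ends first, set $\widehat q\leftarrow+\infty$.
> 3. **Return** $\widehat q$.

The output is $r_M$, where $M$ is the last completed stage. We put $M=0$ if no stage is completed, which cannot happen when $B\ge n_0K$. The query sequence does not depend on $B$, so the budget need not be announced in advance.

**Theorem 3 (Coverage at a hard budget).** *For exchangeable scores and every $B\ge0$, Algorithm 1 makes at most $B$ queries and satisfies*

$$
\mathbb P\{\kappa_0\le\widehat q\}\ge1-\alpha .
$$

*If the scores are independent and identically distributed, and $k_n^\delta$ replaces $k_n$ throughout the algorithm, then $\mathbb P\{F(\widehat q)\ge1-\alpha\}\ge1-\delta$.*

For example, take $\alpha=0.2$, $\delta=0.1$, and $M=300$. The training-conditional version returns the 251st smallest score. The closed-form rule of Scharfstein and Kuchibhotla (2026, Theorem 2.1), which protects against every stopping rule, returns the 274th. Under partial verification, a higher index also requires deeper calibration searches.

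### 4.2 The sample size matches a hindsight choice

Earlier stages may query candidates that the final stage does not need. To measure this overhead, compare $M=M(B)$ with

$$
N_T(B)=\max\{n:T_n\le B\},\qquad N_W(B)=\max\{n:W_n\le B\}.
$$

The first is the largest sample on which a single run of rank-layer would have finished. The second is the largest sample admitting an affordable prefix certificate.

**Theorem 4 (Sample size at a hard budget).** *Suppose the examples are independent and identically distributed, and their supply is unlimited.*

*(a) Let $2/n_0<\varepsilon<\alpha$ and $0<\gamma\le1$. Suppose $d_\varepsilon=\min\{r:F(r)\ge p+\varepsilon\}$ is finite, and put $\mu=\mathbb E\min\{\kappa_1,d_\varepsilon\}$. If $n_0\le n\le B/((1+\gamma)\mu)$, then*

$$
\mathbb P\{M\ge n,\ \widehat q\le d_\varepsilon\}\ge1-e^{-2n_0(\varepsilon-2/n_0)^2}-e^{-\gamma^2(\alpha-\varepsilon)n/3}.
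$$

*(b) Suppose $F(q_\star-1)<p<F(q_\star)$ for a finite integer $q_\star$, and $K_i\ge q_\star$ almost surely. For fixed $n_0$, almost surely,*

$$
\lim_{B\to\infty}\frac{M(B)}{N_T(B)}=1 .
$$

*If also $\alpha\le1/2$, then $\liminf_{B\to\infty}M(B)/N_W(B)\ge1/2$ almost surely.*

The finite-sample bound does not involve the pool size $K$, and the algorithm is given neither $d_\varepsilon$ nor $\mu$. Appendices A.3 and A.4 prove the results of this section.

## 5 GENERAL LABELING COSTS

We now consider complete labeling, in which example $i$ reveals its score at cost $c_i\ge0$. The pairs $(\kappa_i,c_i)$ are exchangeable, and scores may be real. The first $n_0\ge1$ examples are labeled regardless of cost. Labeling then continues while the total stays within the budget, so the completed sample has size

$$
M=\max\bigl(\{n_0\}\cup\{n\le\bar n:\Sigma_n\le B\}\bigr),\qquad \Sigma_n=c_1+\cdots+c_n. \tag{5}
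$$

### 5.1 Monotone costs give two-sided coverage

**Proposition 1 (Two-sided coverage).** *Suppose $c_i=c(\kappa_i)$ for a nondecreasing function $c$. Then $\mathbb P\{\kappa_0\le r_M\}\ge1-\alpha$. If the scores are almost surely distinct, also*

$$
\mathbb P\{\kappa_0\le r_M\}\le1-\alpha+\frac{2}{n_0+1}.
$$

The proof shows that $\mathbb E H_M\le1-\alpha$: discarding the interrupted example biases the smoothed rule toward undercoverage. The inequality can be strict. Let the scores be a random permutation of $1,2,3,4$, with $c_i=\kappa_i$, $n_0=2$, $B=7$, and $\alpha=1/2$. The four test scores are accepted with probabilities $1,2/3,0,0$, so $\mathbb E H_M=5/12$.

### 5.2 Arbitrary costs lose order $n_0^{-2/3}$

Annotation and training times need not increase with the score. The budget then still limits the damage, but exact coverage can fail.

**Theorem 5 (Worst-case loss under arbitrary costs).** *Let $M$ be given by (5).*

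*(a) For all exchangeable pairs and every budget,*

$$
\mathbb P\{\kappa_0\le q_M\}\ge1-\alpha-9n_0^{-2/3}.
$$

*(b) For each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Let $h=o(n_0^{1/3})$ be a sequence of nonnegative integers. For all large $n_0$, there are exchangeable pairs with costs in $\{0,1\}$ and a budget such that the $(k_M+h)$th smallest completed score has coverage at most*

$$
1-\alpha-c_\alpha n_0^{-2/3}.
$$

**Two effects determine the exponent.** Set aside the $w$ costliest of $n$ examples. The test example is among them with probability about $w/n$. Otherwise, its identity changes the affordable sample by about $n/w$ examples at most, which moves the threshold by about $\sqrt{n/w}$ ranks. Balancing $w$ against $\sqrt{n/w}$ gives $w=n^{1/3}$. The matching construction places all the cost on that many scores just above the quantile (Appendix A.6).

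## 6 RELATED WORK

**Verification and budgets.** Yu et al. (2026) introduce rank-layer calibration and its certificates. They allow verification to stop adaptively within a fixed sample, and their sample-size comparisons use predetermined sizes. Davidov et al. (2026) and Lotan et al. (2026) allocate a budget across censored searches and calibrate by inverse-probability weighting. Their coverage bounds contain concentration terms. Here the sample size is adaptive, the budget holds on every run, and coverage is at least $1-\alpha$.

**Anytime-valid calibration.** Scharfstein and Kuchibhotla (2026) give marginal and training-conditional guarantees at arbitrary random times for independent data. Hultberg et al. (2026) prove time-uniform risk control and show that their correction rate $\sqrt{\log\log n/n}$ is optimal among deterministic corrections. Theorems 1 and 2 remove the correction entirely for monotone rules, and Theorem 1 needs only finite exchangeability.

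**Bias under stopping.** Our monotonicity condition corresponds to the optimistic stopping of Shin et al. (2019, 2020), who extend Starr and Woodroofe (1968) and sign the bias of sample means and empirical distribution functions. Coverage evaluates the population distribution at a data-dependent order statistic, so it does not follow from those linear statements. Telescoping against monotone events is familiar from demimartingales (Newman and Wright, 1982). The proof of Theorem 2 uses the Neyman–Pearson comparison and parallels the conservativeness of one-sided tests when promising trials are enlarged (Chen et al., 2004). The symmetry of a budget-limited sample, used in Theorem 5, underlies unbiased estimation in fixed-cost sampling (Pathak, 1976; Kremers, 1986).

## 7 DISCUSSION

A verification budget can determine the calibration sample size without weakening the conformal guarantee. The reason is that verification cost increases with the scores. For costs without that property, the worst-case loss has order $n_0^{-2/3}$.

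**Limitations.** The guarantee holds at each budget chosen independently of the scores. It does not permit stopping because the current sets look small. An unusually large early threshold can consume much of the budget, which Theorem 4(a) controls through $n_0$. Padding wastes budget on unsuccessful pools shorter than the threshold. The construction in Theorem 5(b) samples without replacement, and we have not determined the corresponding rate for independent examples. We report no experiments.

## References

Chen, Y. H. J., DeMets, D. L., and Lan, K. K. G. (2004). Increasing the sample size when the unblinded interim result is promising. *Statistics in Medicine*.

Davidov, H., Feldman, S., Freidkin, G., and Romano, Y. (2026). Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. *AISTATS*. arXiv:2506.13593.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*

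Hultberg, B., Zachariah, D., and Ribeiro, A. H. (2026). Anytime-valid conformal risk control. arXiv:2602.04364.

Kremers, W. K. (1986). Completeness and unbiased estimation for sum-quota sampling. *JASA*.

Lotan, R. M., Feldman, S., and Romano, Y. (2026). How efficient is your agent? Online predictive bounds under budget constraints. arXiv:2611.11279.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete*.

Pathak, P. K. (1976). Unbiased estimation in fixed cost sequential sampling schemes. *Annals of Statistics*.

Scharfstein, K. E. and Kuchibhotla, A. K. (2026). Time-uniform conformal and PAC prediction. arXiv:2602.06297.

Shin, J., Ramdas, A., and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

Shin, J., Ramdas, A., and Rinaldo, A. (2020). On conditional versus marginal bias in multi-armed bandits. *ICML*.

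Starr, N. and Woodroofe, M. B. (1968). Remarks on a stopping time. *PNAS*.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*.

Yu, Z., Gu, Y., Partovi Nia, V., and Asgharian, M. (2026). Conformal prediction under partial verification. arXiv:2610.10829.

## A PROOFS

### A.1 The exchange inequality

*Proof of Lemma 1.* Condition on the ordered values $v_1\le\cdots\le v_{n+2}$ of $\kappa_0,\ldots,\kappa_{n+1}$. All expectations in this proof are conditional on these values. By exchangeability, the tie-broken ranks form a uniform permutation. Let $a$ be the rank of example $0$ and $b$ the rank of example $n+1$. Then $R_{n+1}=a$ and $R_n=a-\mathbf 1\{b<a\}$.

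Put $x=p(n+1)$ and $j=\lfloor x\rfloor+1$, so that $1\le j\le n+1$. The difference $D=H_n-H_{n+1}$ equals

$$
D=\rho\bigl(x-a+1+\mathbf 1\{b<a\}\bigr)-\rho(x-a+1+p).
$$

Both ranks $R_n$ and $R_{n+1}$ are conditionally uniform, so $\mathbb ED=0$. Since $0<p<1$, we have $D\ge0$ when $b<a$ and $D\le0$ when $b>a$. Both terms equal one if $a\le j-1$, and both equal zero if $a\ge j+2$. Hence $D=0$ unless $a\in\{j,j+1\}$.

For (a), let $\bar g(s,t)$, $s<t$, be the average of $g$ over all orderings of the $n$ values left after deleting $v_s$ and $v_t$. The $i$th remaining value has index

$$
i+\mathbf 1\{i\ge s\}+\mathbf 1\{i\ge t-1\},
$$

which is nonincreasing in $s$ and $t$. Thus $\bar g$ is nonincreasing in both arguments. Moreover,

$$
\Gamma:=\mathbb E[g\mid a,b]=\bar g(\min\{a,b\},\max\{a,b\}).
$$

If $D>0$, then $b<a\le j+1$, so $\Gamma\ge\bar g(j,j+1)$. If $D<0$, then $j\le a<b$, so $\Gamma\le\bar g(j,j+1)$. Therefore

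$$
\mathbb E[Dg]=\mathbb E\bigl[D\,(\Gamma-\bar g(j,j+1))\bigr]\ge0 .
$$

For (b), symmetry makes $g$ a function $\tilde g(a)$ of the deleted test rank, and $\tilde g$ is nonincreasing. Let $d(a)=\mathbb E[D\mid a]$, so $d(j)+d(j+1)=0$. Write $\phi=x-\lfloor x\rfloor$. When $a=j+1$, we have $H_n=\phi\mathbf 1\{b<a\}$ and $H_{n+1}=(\phi+p-1)_+$. The event $b<a$ then has probability $j/(n+1)\ge p$. Hence

$$
d(j+1)\ge\phi p-(\phi+p-1)_+\ge0,
$$

where the last step uses $(1-\phi)(1-p)\ge0$. It follows that

$$
\mathbb E[Dg]=\frac{d(j+1)\,[\tilde g(j+1)-\tilde g(j)]}{n+2}\le0 .
$$

Averaging over the ordered values proves both parts. ∎

### A.2 Coverage under monotone stopping

*Proof of Theorem 1.* Condition on $\xi$, which preserves exchangeability. By Lemma 1(a), each summand in (3) has nonnegative expectation. Equation (2) then gives

$$
\mathbb P\{\kappa_0\le q_N\}\ge\mathbb EH_N\ge\mathbb EH_{\bar n}=p. \qquad∎
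$$

*Proof of Theorem 2.* Represent $\kappa_i=F^{-1}(U_i)$ with independent uniform variables $U_i$, independent of $\xi$. Then $F(\kappa_i)\ge U_i$. Let $C_n=\#\{1\le i\le n:U_i<p\}$. If $F(q_n^\delta)<p$, then $C_n\ge k_n^\delta$.

Define $\psi_n(c)=1$ for $c\ge k_n^\delta$ and $\psi_n(c)=0$ for $c<k_n^\delta-1$. By minimality of $k_n^\delta$, the remaining value can be chosen in $[0,1]$ so that $\mathbb E\psi_n(C_n)=\delta$. It suffices to prove $\mathbb E\psi_N(C_N)\le\delta$.

Fix $n<\bar n$, put $c_*=k_n^\delta-1\in\{0,\ldots,n\}$, and let

$$
\Delta(c)=\psi_n(c)-\mathbb E[\psi_{n+1}(C_{n+1})\mid C_n=c],\qquad
\pi(c)=\mathbb P\{N\le n\mid C_n=c\}.
$$

Then $\mathbb E\Delta(C_n)=0$, with $\Delta\ge0$ above $c_*$ and $\Delta\le0$ below $c_*$.

Given $C_n=c$, a uniformly chosen set of $c$ coordinates is independently uniform on $(0,p)$, and the others are independently uniform on $(p,1)$. Redrawing a uniformly chosen upper coordinate from $(0,p)$ produces the law given $C_n=c+1$ and raises no score. Thus $\pi$ is nonincreasing. Since $U_{n+1}$ is independent of $(U_1,\ldots,U_n,\xi)$,

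$$
\mathbb E\bigl[(\psi_n(C_n)-\psi_{n+1}(C_{n+1}))\mathbf 1\{N\le n\}\bigr]
=\mathbb E\bigl[\Delta(C_n)(\pi(C_n)-\pi(c_*))\bigr]\le0 .
$$

Telescoping as in (3) yields $\mathbb E\psi_N(C_N)\le\mathbb E\psi_{\bar n}(C_{\bar n})=\delta$. ∎

### A.3 Correctness of budgeted rank-layer calibration

*Proof of Theorem 3.* The budget holds by construction. Order pairs $(b,i)$ lexicographically, and let $\theta_n$ be the $k_{n+1}$th smallest of $(\kappa_1,1),\ldots,(\kappa_n,n)$. Its first coordinate is $r_n$. An uninterrupted stage $n$ reads exactly the verdicts indexed by

$$
Q_n=\bigl\{(b,i):1\le i\le n,\ 1\le b\le\min\{\kappa_i,K\},\ (b,i)\preceq\theta_n\bigr\}.
$$

This also holds when $r_n=+\infty$. Raising a score cannot lower $\theta_n$, so it can only enlarge $Q_n$. The total charge through stage $n$,

$$
\bar T_n=|Q_{n_0}\cup\cdots\cup Q_n|,
$$

is therefore a nondecreasing function of $\kappa_1,\ldots,\kappa_n$. It is also nondecreasing in $n$.

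Let $N$ be the first $n\ge n_0$ with $\bar T_n>B$, or $\bar n$ if there is none. The event $\{N\le n\}$ is empty for $n<n_0$ and equals $\{\bar T_n>B\}$ for $n_0\le n<\bar n$. Hence $N$ is a monotone stopping rule.

If the first stage is interrupted, $\widehat q=+\infty$. If a later stage is interrupted, $\widehat q=r_{N-1}$. If no stage is interrupted, $\widehat q=r_N$. In every case (4) gives $\widehat q\ge q_N$, and Theorem 1 applies.

The sequence $k_n^\delta$, like $k_n$, has increments in $\{0,1\}$. The same argument with Theorem 2 proves the second assertion. ∎

Completing stage $n$ costs at least $k_{n+1}>pn$ in total. An unlimited supply of examples is therefore equivalent to any $\bar n>\max\{n_0,B/p\}$.

### A.4 Sample size at a hard budget

*Proof of Theorem 4.* For (a), let $F_j$ be the empirical distribution function of $\kappa_1,\ldots,\kappa_j$. If $r_j>d_\varepsilon$ for some $j\ge n_0$, then $jF_j(d_\varepsilon)\le k_{j+1}-1<p(j+2)$. Hence

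$$
F(d_\varepsilon)-F_j(d_\varepsilon)>t,\qquad t:=\varepsilon-2/n_0 .
$$

Sample means form a reverse martingale. Doob's inequality and Hoeffding's lemma therefore bound the probability of this event, over all $j\ge n_0$, by

$$
\inf_{s>0}e^{-st+s^2/(8n_0)}=e^{-2n_0t^2}.
$$

Outside this event, every stage has threshold at most $d_\varepsilon$, and $\bar T_n\le\sum_{i=1}^n\min\{\kappa_i,d_\varepsilon\}$. The summands lie in $[0,d_\varepsilon]$ and have mean

$$
\mu\ge d_\varepsilon\,\mathbb P\{\kappa_1\ge d_\varepsilon\}>d_\varepsilon(\alpha-\varepsilon).
$$

By the multiplicative Chernoff bound, their sum exceeds $(1+\gamma)n\mu$ with probability at most $e^{-\gamma^2(\alpha-\varepsilon)n/3}$. Since $(1+\gamma)n\mu\le B$, a union bound proves (a).

For (b), put

$$
\lambda=\frac{p-F(q_\star-1)}{F(q_\star)-F(q_\star-1)}\in(0,1),\qquad
\mu_\star=\mathbb E\min\{\kappa_1,q_\star-1\}+\lambda\,\mathbb P\{\kappa_1\ge q_\star\}>0 .
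$$

This is the constant in the fixed-sample cost limit of Yu et al. (2026, Proposition 3). All limits below hold almost surely.

For $t\in(0,1)$, the strong law shows that the fraction of pairs $(\kappa_i,i)$, $1\le i\le n$, not exceeding $(q_\star,\lfloor tn\rfloor)$ tends to $F(q_\star-1)+t\,\mathbb P\{\kappa_1=q_\star\}$. This limit is strictly increasing in $t$ and equals $p$ at $t=\lambda$. Since $k_{n+1}/n\to p$, there is a finite random $n_1$ such that $\theta_n=(q_\star,I_n)$ for $n\ge n_1$, with $I_n/n\to\lambda$. The running maximum $I_n^*=\max_{n_1\le j\le n}I_j$ also satisfies $I_n^*/n\to\lambda$.

Stages $n_1,\ldots,n$ together read

$$
\sum_{i=1}^n\min\{\kappa_i,q_\star-1\}+\#\{1\le i\le I_n^*:\kappa_i\ge q_\star\}
$$

distinct verdicts, and earlier stages read at most $n_1K$. Hence $\bar T_n/n\to\mu_\star$. The same calculation for a single run with index $k_n$ gives $T_n/n\to\mu_\star$, because every pool reaches $q_\star$. Inverting these limits yields

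$$
M(B)\sim B/\mu_\star\sim N_T(B).
$$

If $\alpha\le1/2$, then (1) applies for all large $n$ and gives $\liminf W_n/n\ge\mu_\star/2$. Thus $\limsup N_W(B)/B\le2/\mu_\star$, which proves the last assertion. ∎

### A.5 Monotone labeling costs

*Proof of Proposition 1.* Put $N=\min\{M+1,\bar n\}$. For $n<\bar n$, the event $\{N\le n\}$ is empty when $n\le n_0$ and equals $\{\Sigma_n>B\}$ otherwise. Thus $N$ is a monotone stopping rule. Since $r_M\ge q_N$, Theorem 1 gives the lower bound.

The indicator $\mathbf 1\{M\le n\}$ vanishes for $n<n_0$ and equals $\mathbf 1\{\Sigma_{n+1}>B\}$ for $n_0\le n<\bar n$. It is symmetric and nondecreasing in $\kappa_1,\ldots,\kappa_{n+1}$. Lemma 1(b) and (3) give $\mathbb EH_M\le p$, at every level $p\in(0,1)$.

Let $p'=p+2/(n_0+1)$. We may assume $p'<1$, and we define $H_n'$ using $p'$ in place of $p$. For distinct scores, $\kappa_0\le r_M$ implies

$$
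R_M\le k_{M+1}\le p(M+1)+2\le p'(M+1),
$$

and hence $H_M'=1$. Coverage is therefore at most $\mathbb EH_M'\le p'$. ∎

### A.6 Arbitrary labeling costs

Both parts of Theorem 5 use the following bound on the effect of discarding the end of a sample.

**Lemma 2 (Discarding a random suffix).** *Arrange $\ell\ge2$ items in uniformly random order, with $w\ge1$ of them marked. Let $\ell-G+1$ be the position of the last marked item. Fix a subset containing a fraction $f$ of the items, and let $Y_n$ be its fraction among the first $n$. For $t>0$,*

$$
\mathbb P\bigl\{|Y_n-f|\ge t\text{ for some }\max\{1,\ell-G\}\le n\le\ell\bigr\}\le(2/3)^w+\frac1{w\ell t^2}.
$$

*Proof.* Reveal the items from last to first. If $J_n$ indicates that item $n$ belongs to the subset, then $Y_{n-1}-Y_n=(Y_n-J_n)/(n-1)$. Given the items after position $n$, this increment has mean zero and variance at most $1/(4(n-1)^2)$.

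Stop this martingale at $\tau=\max\{\ell-G,\lceil\ell/2\rceil\}$. This is permitted because $\{\tau<n\}$ is determined by the items after position $n$. The martingale starts at $Y_\ell=f$ and makes at most $G$ steps, each of conditional variance at most $\ell^{-2}$. Since $\mathbb EG=(\ell+1)/(w+1)\le\ell/w$,

$$
\mathbb E(Y_\tau-f)^2\le\frac1{w\ell}.
$$

Doob's inequality gives the second term of the bound. Finally, $\tau\ne\ell-G$ requires all marked items to lie in the first $\lceil\ell/2\rceil\le2\ell/3$ positions. This has probability at most $(2/3)^w$. ∎

*Proof of Theorem 5(a).* The claim is trivial for $n_0<8$. Otherwise put $w=\lceil n_0^{1/3}\rceil\le n_0$. For $n\ge n_0$, let $t_n$ be the $w$th largest of $c_0,\ldots,c_n$, which is nondecreasing in $n$. Define

$$
\Lambda_n=c_0+\Sigma_n-t_n,\qquad
L=\max\bigl(\{n_0\}\cup\{n_0\le n\le\bar n:\Lambda_n\le B\}\bigr).
$$

The event $\{L=\ell\}$ depends only on $\Lambda_n$ for $n\ge\ell$, so it is invariant under permutations of examples $0,\ldots,\ell$. Condition on this event and on the unordered set of those examples, including their tie-breaking variables. Their order is then uniform. Mark the $w$ costliest, using the same variables to break ties.

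Suppose the test example is unmarked, and define $G$ from the order of examples $1,\ldots,\ell$. We claim that

$$
\ell-G\le M\le\ell. \tag{6}
$$

For $n>\ell$, we have $c_0\le t_\ell\le t_n$, so $\Sigma_n\ge\Lambda_n>B$. Thus $M\le\ell$. If $\ell=n_0$, then $M=\ell$. If $\ell>n_0$, the last $G$ examples include a marked one, so $\Sigma_{\ell-G}\le\Sigma_\ell-t_\ell\le\Lambda_\ell\le B$. This proves (6).

The number $y=R_\ell-1$ of examples below the test example is uniform on $\{0,\ldots,\ell\}$ and identifies it. Given $y$, apply Lemma 2 to these $y$ examples. A miss implies $Y_M\ge k_M/M>p$. Put $u=\sqrt{\ell/w}\ge1$. For an unmarked test example with $d=p\ell-y\ge u$, equation (6) bounds the miss probability by

$$
(2/3)^w+u^2/d^2 .
$$

The possible values of $d$ are one unit apart, so the terms $u^2/d^2$ sum to at most $1+u\le2u$. At most $\alpha\ell+u+1$ values of $y$ have $d<u$, and $w$ values correspond to marked examples. The conditional miss probability is therefore at most

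$$
\alpha+\frac{w+1}{\ell}+\frac{3u}{\ell}+(2/3)^w .
$$

Since $\ell\ge n_0\ge8$ and $(2/3)^w\le4/w^2$, the last three terms are at most $2n_0^{-2/3}$, $3n_0^{-2/3}$, and $4n_0^{-2/3}$. ∎

*Proof of Theorem 5(b).* Take $\bar n=2n_0$, and let the scores be a uniform permutation of $1,\ldots,\bar n+1$. For a constant $A$ chosen below, put

$$
a_0=k_{\bar n},\qquad w=\lceil A\bar n^{1/3}\rceil,\qquad \sigma=\sqrt{p\alpha\bar n/w}.
$$

Give cost one to the scores $a_0+1,\ldots,a_0+w$ and cost zero to the others. Set $B=w-1$. The test score is covered exactly when $R_M\le k_M+h$. We sum the conditional coverage probabilities over its possible values. All limits are taken as $n_0\to\infty$, with $A$ and $\alpha$ fixed.

*Costly test scores.* Only $w-1$ costly examples remain, so $M=\bar n$. At most $h$ of these test scores are covered.

For every other test score, mark the $w$ costly examples. In the notation of Lemma 2 with $\ell=\bar n$, we then have $M=\max\{n_0,\bar n-G\}$.

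*Test scores $a_0+d$ with $d>w$.* The fraction of calibration scores below the test score is $f\ge p+(d-1)/\bar n$. Coverage implies

$$
Y_M\le\frac{k_M+h-1}{M}\le p+\frac{2(h+1)}{\bar n}.
$$

Because $h=o(w)$, this forces $f-Y_M\ge d/(2\bar n)$ for large $n_0$. By Lemma 2, these test scores contribute at most

$$
\bar n(2/3)^w+\frac{4\bar n}{w}\sum_{d>w}d^{-2}\le\frac{4\bar n}{w^2}+o(1).
$$

*Test scores $a_0-d$ with $0\le d\le\sigma$.* The identity

$$
\mathbb P\{G>g\}=\prod_{i=0}^{w-1}\Bigl(1-\frac{g}{\bar n-i}\Bigr)\qquad(0\le g\le\bar n-w)
$$

shows that $\mathbb P\{\bar n/w\le G\le2\bar n/w\}\to e^{-1}-e^{-2}$. Condition on $G=g$ in this range, so that $M=\bar n-g$. The discarded examples are one costly example, which lies above the test score, and a uniform sample of $g-1$ of the $\bar n-w$ free calibration examples.

The number $Z$ of discarded scores below the test score is therefore hypergeometric. Uniformly over these $d$ and $g$,

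$$
\mathbb EZ=(g-1)\frac{a_0-d-1}{\bar n-w}=pg+O(1),\qquad
\operatorname{Var}Z=(1+o(1))p\alpha g\ge(1-o(1))\sigma^2 .
$$

Now $R_M=a_0-d-Z$ and $k_M<a_0-pg+1$. Thus the test score is missed whenever $Z\le pg-\sigma-h-1$.

Any sequence of hypergeometric variables with diverging variance is asymptotically normal after standardization (Hájek, 1960). Since $h=o(\sigma)$, the conditional miss probability is at least $\Phi(-1)-o(1)$, uniformly in $d$ and $g$, where $\Phi$ is the standard normal distribution function. As $(e^{-1}-e^{-2})\Phi(-1)>0.036$, each of these test scores is missed with probability at least $0.03$ for large $n_0$. There are at least $\sigma$ of them.

Bounding the coverage of each remaining score below $a_0$ by one gives

$$
(\bar n+1)\,\mathbb P\{R_M\le k_M+h\}\le a_0-0.03\sigma+h+\frac{4\bar n}{w^2}+o(1).
$$

Here $\sigma\sim\sqrt{p\alpha/A}\,\bar n^{1/3}$ and $4\bar n/w^2\le4A^{-2}\bar n^{1/3}$. Choose $A$, depending only on $\alpha$, so that $4A^{-2}\le0.01\sqrt{p\alpha/A}$. Since $a_0<p(\bar n+1)+1$ and $h=o(\sigma)$, the right side is at most $p(\bar n+1)-0.01\sigma$ for large $n_0$. Dividing by $\bar n+1=2n_0+1$ proves the claim. ∎
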